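# Pinning the least influential node: delay bounds for strongly connected networks and their worst-case sharpness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider strongly connected, weighted, directed networks of single integrators with constant transmission delays, pinned with strength $c$ and constant delay $\tau_p$. From the left null vector of the Laplacian, the in-degrees and the largest transmission delay we form an index $N\ge1$, and we prove stability whenever $c\tau_pN<\pi/2$. The constant $\pi/2$ is best possible for $N=1$. For every $N$, the best constant valid for all systems of that index is at most $\gamma^*\approx9.336$, and it tends to $\gamma^*$ as $N\to\infty$. In particular, without transmission delays, one controller placed at a smallest entry of the left null vector stabilizes the network whenever $c\tau_p<\pi/2$, whatever its size and weights. In-degrees cannot identify such a node: there are $n$-node networks with equal in-degrees in which another node loses stability at $c\tau_p=O(n^{-1/2})$.

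## I. Introduction

A basic task in multi-agent control is to bring all agents to a prescribed value $s$ while acting on only a few of them. Pinning control does this by adding feedback, at the nodes of a set $\mathcal D$, to the linear consensus protocol [1]:

$$\dot x_i=\sum_{k=1}^nA_{ik}\big(x_k(t-\tau_{ik})-x_i(t)\big)-c\,d_i\big(x_i(t-\tau_p)-s\big),\quad i=1,\dots,n.\tag{1}$$

Here $A_{ik}\ge0$ are the link weights, with $A_{ii}=0$, and $d_i$ is the indicator of $\mathcal D$. We call $c>0$ the *pinning strength*, $\tau_p\ge0$ the *pinning delay*, and $\tau_{ik}\ge0$ the *transmission delays*. The largest transmission delay is denoted by $\tau_r$. Throughout, we make the following assumption.

**(H)** The graph is strongly connected, $n\ge2$, and $m=|\mathcal D|\ge1$.

For the delay-free system the following is known [2], [3].

**Proposition 1.** *Under (H), system (1) with $\tau_r=\tau_p=0$ is asymptotically stable at $x_i=s$.*

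Thus a single controller suffices, wherever it is placed. A pinning delay changes the picture, since even an isolated agent is stable only for $c\tau_p<\pi/2$ [4]. Stability of networks under sufficiently small pinning delays was studied in [5], [6].

The closest work is that of Lu and Atay [7], who treated (1) with equal transmission delays and raised the question of how to select the pinned nodes. Their general estimate of the admissible delay uses the in-degrees of the pinned nodes, and tends to zero as these grow. Their finer results assume a real Laplacian spectrum, or concern the limits $c\to0$ and $c\to\infty$ on a fixed network. The condition $c\tau_p<\pi/2$ appears in the latter limit.

For directed graphs with $\tau_r=0$, one can also use the sector theorem of Dmitriev and Dynkin [8], in the quadratic form provided by [9]. The resulting estimate is independent of the weights, but decays like $1/n$ (Remark 1). Leader selection for delay robustness has been studied for a different model, governed by a delayed grounded Laplacian [10], and actuation delays have been considered in impulsive pinning [11]. To our knowledge, no bound on $c\tau_p$ independent of both size and weights was known for directed networks, even for the best choice of the pinned node.

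In this paper we prove such a bound and determine how far it can be improved. Let $L$ be the Laplacian, let $\psi>0$ satisfy $\psi^\top L=0$, and define the index

$$N=\Big(\sum_{i\in\mathcal D}\psi_i\Big)\max_{1\le k\le n}\frac{1+\tau_rL_{kk}}{\psi_k}.\tag{2}$$

First, we study the geometry of oscillating modes and deduce that (1) is stable for $c\tau_pN<\pi/2$, with a larger constant for large $N$. Next, we show that these constants are exact in the worst case, for $N=1$ and as $N\to\infty$. Finally, we turn to a single controller. When $\tau_r=0$, a node with the smallest $\psi_i$ tolerates every pinning delay that an isolated agent tolerates, while another node of the same in-degree may do worse by a factor of order $\sqrt n$.

## II. Notation and Preliminaries

We write $\mathbf j$ for the imaginary unit. The in-degree of node $i$ is $L_{ii}=\sum_kA_{ik}$, and $L_{ik}=-A_{ik}$ for $i\ne k$. Under (H), the vector $\psi$ is unique up to scaling, and

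$$\sum_i\psi_iA_{ik}=\psi_kL_{kk}.\tag{3}$$

The entry $\psi_i$ measures the influence of agent $i$ on the consensus value of the unpinned network. The network is *balanced* if $\psi$ is constant. Since (2) is invariant under scaling of $\psi$, we may normalize so that

$$\psi_k\ge1+\tau_rL_{kk}\ \text{ for all }k,\qquad N=\sum_{i\in\mathcal D}\psi_i\ge m.\tag{4}$$

Put $K=\operatorname{diag}\{L_{ii}\}$ and $D=\operatorname{diag}\{d_i\}$. We call (1) *stable* if all zeros of

$$\chi(\lambda)=\det\big[\lambda I_n+K-(A_{ik}e^{-\lambda\tau_{ik}})_{i,k}+ce^{-\lambda\tau_p}D\big]$$

have negative real parts.

For $\omega>0$ and $\zeta=\xi+\mathbf j\eta\in\mathbb C$, set $h_i=\omega/L_{ii}$ and $a=\omega\tau_r$. We call $\zeta$ *critical at $\omega$* if some nonzero $v\in\mathbb C^n$ satisfies

$$w_i:=\big[1+h_i(\mathbf j-d_i\zeta)\big]v_i=\sum_k\frac{A_{ik}}{L_{ii}}e^{-\mathbf j\omega\tau_{ik}}v_k,\quad i=1,\dots,n.\tag{5}$$

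Thus $\chi(\mathbf j\omega)=0$ exactly when $-ce^{-\mathbf j\omega\tau_p}/\omega$ is critical at $\omega$. The next lemma is the usual crossing argument [7], [12].

**Lemma 1.** *If (1) is not stable, then $-ce^{-\mathbf j\omega\tau}/\omega$ is critical at $\omega$ for some $\omega>0$ and $\tau\in(0,\tau_p]$.*

*Proof.* Let the pinning delay $\tau$ vary in $[0,\tau_p]$. Suppose $\chi(\lambda)=0$ with $\operatorname{Re}\lambda\ge0$, and let $v$ be a corresponding null vector. At an index where $|v_i|$ is largest,

$$|\lambda+L_{ii}+cd_ie^{-\lambda\tau}|\le L_{ii}.$$

Hence these zeros are bounded uniformly in $\tau$, and for $\tau=0$ the only candidate is $\lambda=0$.

If $\lambda=0$, every such index has $d_i=0$ and $v_k=v_i$ whenever $A_{ik}>0$. By strong connectivity no node is pinned, contrary to (H). So the system is stable for $\tau=0$, and $0$ is never a zero. By Rouché's theorem, stability can be lost only through a pair of zeros $\pm\mathbf j\omega\ne0$. ∎

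We shall also use the constants

$$\mu=\max_{\theta\ge\pi/2}\frac{-\cos\theta}{\theta}=0.3365\ldots,\qquad\gamma^*=\frac\pi\mu=9.335\ldots$$

The maximum is attained at the root $\theta_*=2.798\ldots$ of $\theta\tan\theta=-1$.

## III. Geometry of the oscillating modes

We regard the components of a solution of (5) as points in the plane and study their convex hull, an idea due to Dmitriev and Dynkin [8]. We combine it with the standard device of summing Jensen's inequality against $\psi$. The main step is to construct a convex function for which each angular gap between the outer points contributes to this sum in proportion to its length. The angles add up to a full turn however many points there are, which removes the dependence on $n$.

**Lemma 2.** *Let $\zeta=\xi+\mathbf j\eta$ be critical at $\omega$. Then $\xi\ge0$. If $\eta<1$, then $\xi>0$, and with*

$$\kappa=\frac{\xi}{1-\eta},\qquad\rho=(1+\kappa^2)^{-3m/2},$$

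*the following hold:*

*(i) $a\,[\xi^2+(1-\eta)^2]\le2\xi(N-1)$;*

*(ii) $N\xi\ge2\pi\min\{1,(1-\eta)^2\}\,\rho^2/(1+\rho)$;*

*(iii) if $m=1$ and $a\le6/5$, then $N\xi\ge3\rho/2$.*

*Proof.* Scale $v$ so that $\max_i|v_i|=|v_q|=1$, and let

$$E=\{e^{-\mathbf jt}v_k:\ 0\le t\le a,\ 1\le k\le n\}.$$

This is a union of circular arcs, which reduce to points when $\tau_r=0$. By (5), every $w_i$ lies in the convex hull of $E$, so $|w_i|\le1$. For $i=q$ this forces $d_q=1$ and

$$h_q[\xi^2+(1-\eta)^2]\le2\xi.$$

This gives the claims on the sign of $\xi$. It also gives (i), because $a/h_q=\tau_rL_{qq}\le N-1$ by (4). From now on, let $\eta<1$.

*Step 1: the support function.* The function $H(\varphi)=\max_{z\in E}\operatorname{Re}(e^{-\mathbf j\varphi}z)$ is Lipschitz and periodic, with maximum $1$. Wherever it is differentiable, each maximizer $z$ satisfies

$$e^{-\mathbf j\varphi}z=H(\varphi)+\mathbf jH'(\varphi).\tag{6}$$

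If $z$ is not one of the $v_i$, then $e^{\mathbf j\epsilon}z\in E$ for small $\epsilon>0$, and maximality gives $H'\ge0$. If $z=v_i$, then $\operatorname{Re}(e^{-\mathbf j\varphi}w_i)\le H$ gives

$$\operatorname{Re}\big[(\mathbf j-d_i\zeta)(H+\mathbf jH')\big]\le0,\qquad\text{that is,}\qquad H'\ge-d_i\kappa H.$$

In particular, $H'\ge-\kappa H$ almost everywhere on $\{H>0\}$. Integrating forward from a maximum shows that $H>0$ everywhere.

Moreover, $H'<0$ is possible only when the maximizer is $v_i$ for some $i\in\mathcal D$. In that case (6) gives $-H'/H=\tan(\varphi-\arg v_i)$, with $\varphi-\arg v_i\in(0,\arctan\kappa]$ modulo $2\pi$. The total decrease of $\log H$ over one period is therefore at most

$$m\int_0^{\arctan\kappa}\tan t\,dt=\frac m2\log(1+\kappa^2).$$

The total increase equals the total decrease. Hence

$$r_0:=\min H\ge(1+\kappa^2)^{-m/2},\qquad\int_0^{2\pi}\frac{|H'|}{H}\,d\varphi\le m\log(1+\kappa^2).\tag{7}$$

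*Step 2: choice of a radius.* For $0<r\le r_0$, let $\Lambda_r=\{z/|z|:z\in E,\ |z|\ge r\}$. Call the components of its complement in the unit circle *gaps*, and define

$$P(r)=r\prod\cos^2(\delta/2),$$

where $\delta$ runs over the lengths of the gaps and an empty product equals $1$.

For each $\varphi$, a maximizer has modulus at least $r_0$ and makes an angle less than $\pi/2$ with $e^{\mathbf j\varphi}$. Thus all gaps are shorter than $\pi$. By (6), $|H'|/H$ is at least the tangent of the angular distance from $e^{\mathbf j\varphi}$ to $\Lambda_{r_0}$. Its integral over a gap of $\Lambda_{r_0}$ of length $\delta$ is therefore at least $-\log\cos^2(\delta/2)$. By (7), $P(r_0)\ge\rho$.

The function $P$ is linear and increasing on each of finitely many intervals $(r',r'']$ that partition $(0,r_0]$, so it attains its maximum. From now on, $r$ denotes a maximizer. Then

$$1\ge r\ge P(r)\ge\rho.\tag{8}$$

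Let $B$ be the convex hull of $\Lambda_r$. It is the unit disc with a segment cut off by the chord of each gap, and $0$ is an interior point. We claim that

$$z\in E,\ |z|<r\quad\Longrightarrow\quad z\in rB.\tag{9}$$

Suppose this fails for some $z$. Then $z/|z|$ divides a gap into arcs of lengths $2\alpha$ and $2\beta$, and $z/r$ lies beyond its chord:

$$|z|\cos(\alpha-\beta)>r\cos(\alpha+\beta).$$

The set $\Lambda_{|z|}$ contains $\Lambda_r\cup\{z/|z|\}$. Shortening or subdividing a gap does not decrease the product in $P$, since $\cos x\cos y\ge\cos(x+y)$ for $x,y\in[0,\pi/2]$. Consequently,

$$\frac{P(|z|)}{P(r)}\ge\frac{|z|}{r}\,\frac{\cos^2\alpha\cos^2\beta}{\cos^2(\alpha+\beta)}>\frac{\cos^2\alpha\cos^2\beta}{\cos^2\alpha\cos^2\beta-\sin^2\alpha\sin^2\beta}\ge1.$$

This contradicts the choice of $r$ and proves (9).

*Step 3: a convex function.* Let $g(z)=\inf\{t>0:z\in tB\}$ and $u(z)=\max\{r,g(z)\}$. Then $u$ is convex and $u(z)\ge|z|$. By (9) and the definition of $B$, we have $u(z)=\max\{r,|z|\}$ on $E$. So $u$ is constant on each arc of $E$, and Jensen's inequality applied to (5) gives

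$$u(w_i)\le\sum_k\frac{A_{ik}}{L_{ii}}u(v_k).$$

Multiplying by $\psi_i/h_i$, summing over $i$ and using (3), we obtain

$$\sum_i\psi_i\,\frac{u(w_i)-u(v_i)}{h_i}\le0.\tag{10}$$

Let $S=\{i:|v_i|\ge r\}$. The terms with $i\notin S$ are nonnegative, because there $u(v_i)=r=\min u$.

Traversed counterclockwise, each gap begins at $v_i/|v_i|$ for some $i\in S$. Assign the gap to one such $i$ and call its length $\delta_i$. Put $\delta_i=0$ for the remaining $i\in S$. The gaps and the arcs of $\Lambda_r$ cover the circle, so

$$\sum_{i\in S}(\delta_i+a)\ge2\pi.\tag{11}$$

For $i\in S$, write $w_i/v_i=p_i+\mathbf j\sigma_ih_i$, where $p_i=1-d_i\xi h_i\le1$ and $\sigma_i=1-d_i\eta>0$. Define

$$R_i=|w_i/v_i|\le\frac1r,\qquad b_i=\frac{R_i-p_i}{h_i}>0,\qquad T_i=\max\Big\{\frac{\sigma_i\delta_i}{2},\,b_i\Big\}.$$

We have $u(w_i)\ge|w_i|=|v_i|R_i$. The chord of the gap assigned to $i$, or the tangent at $v_i/|v_i|$ if $\delta_i=0$, lies on a supporting line of $B$. Hence also

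$$u(w_i)\ge|v_i|\big(p_i+\sigma_ih_i\tan(\delta_i/2)\big).$$

Since $u(v_i)=|v_i|$, these two bounds give $(u(w_i)-u(v_i))/h_i\ge|v_i|(T_i-d_i\xi)$. We substitute this in (10), and note that $\psi_i\ge1+a/h_i$ by (4). The result is

$$N\xi\ge r\sum_{i\in S}\psi_iT_i,\qquad\psi_iT_i\ge T_i+\frac{ab_i}{h_i}.\tag{12}$$

*Step 4: proof of (ii).* We have

$$\frac{b_i}{h_i}=\frac{\sigma_i^2}{R_i+p_i}\ge\frac{\sigma_i^2\,r}{1+r},\qquad T_i\ge\frac{\sigma_i\delta_i}{2}\ge\frac{\sigma_i\delta_i\,r}{1+r}.$$

Both $\sigma_i$ and $\sigma_i^2$ are at least $\min\{1,(1-\eta)^2\}$. Now (ii) follows from (12), (11) and (8), since $r^2/(1+r)$ is increasing.

*Step 5: proof of (iii).* Here $q$ is the only pinned node. For $i\in S\setminus\{q\}$ we have $b_i=(\sqrt{1+h_i^2}-1)/h_i\in(0,1)$, and so $2b_i/h_i=1-b_i^2\ge1-T_i$. By (12),

$$\psi_iT_i\ge T_i+\frac a2(1-T_i).$$

Adding $a/2$ times the inequality $\psi_iT_i\ge T_i$ yields

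$$(1+a/2)\,\psi_iT_i\ge T_i+a/2\ge(\delta_i+a)/2.$$

Put $x=\delta_q/2<\pi/2$. By (8), $r\ge\rho/\cos^2x\ge\rho(1+x^2)$. Dropping the term $i=q$ in (12) and using (11), we get

$$N\xi\ge r\,\frac{\pi-a/2-x}{1+a/2}\ge\rho\,\frac{(1+x^2)(2.54-x)}{1.6}.$$

For $x\le1/2$, the last numerator is at least $2.54-x+2x^2>2.4$. For $1/2\le x<\pi/2$ it is at least $2.54$, because $x(2.54-x)\ge1$. This proves (iii). ∎

Lemma 2 confines the scaled critical values to the outside of a fixed region.

**Proposition 2.** *Assume (H). If $\zeta$ is critical at some $\omega>0$, then $N\zeta$ does not belong to*

$$\Omega=\Big\{X+\mathbf jY:\ X<0.53,\ \ \sqrt{X^2+Y^2}<1-\frac{2X}{\pi}\Big\}.$$

*Proof.* Suppose $N\zeta=X+\mathbf jY\in\Omega$. By Lemma 2, $X\ge0$. Hence $Y<1$, so $\eta<1$ and $X>0$. Note that $1-Y>2X/\pi$ and $\kappa=X/(N-Y)$.

First let $m\ge2$. Then $\kappa\le X/(m-1+2X/\pi)$. For $m=2$ this gives $\kappa<0.397$ and $\rho>0.644$. For $m\ge3$ it gives $m\kappa^2<0.22$ and $\rho>e^{-0.33}>0.644$. In both cases $\rho^2/(1+\rho)>1/4$, and (ii) implies

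$$X>\frac\pi2\min\{1,(1-Y/N)^2\}.$$

For $Y\le0$ this contradicts $X<0.53$. For $Y>0$ it contradicts $(1-Y/N)^2\ge1-Y>2X/\pi$, which holds since $N\ge2$.

Now let $m=1$ and $\nu=N-1$. By (i),

$$a\le\frac{2XN(N-1)}{X^2+(N-Y)^2}\le\frac{1.06\,\nu^2+2X\nu}{X^2+\nu^2+1.25\,X\nu}\le\frac65.$$

The last inequality amounts to $1.2X^2-0.5X\nu+0.14\nu^2\ge0$, and this form has negative discriminant. So (iii) applies. With $\bar\kappa=X/(1-Y)\in[\kappa,\pi/2)$, it gives

$$X(1+\bar\kappa^2)^{3/2}\ge3/2.\tag{13}$$

If $\bar\kappa\le1$, the left side is less than $0.53\cdot2^{3/2}<3/2$, a contradiction.

If $\bar\kappa>1$, substitute $Y=1-X/\bar\kappa$ in $X^2+Y^2<(1-2X/\pi)^2$ to obtain

$$X<\frac{2\bar\kappa(1-2\bar\kappa/\pi)}{1+(1-4/\pi^2)\bar\kappa^2}.$$

For $1\le\bar\kappa\le\pi/2$ we have

$$\frac{1+\bar\kappa^2}{1+(1-4/\pi^2)\bar\kappa^2}\le1+\frac4{\pi^2},\qquad\sqrt{1+\bar\kappa^2}\le\sqrt2\,\bar\kappa,\qquad\bar\kappa^2\Big(1-\frac{2\bar\kappa}{\pi}\Big)\le\frac{\pi^2}{27}.$$

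The left side of (13) is thus less than $2\sqrt2(\pi^2+4)/27<1.46$, again a contradiction. ∎

One consequence concerns the Laplacian alone.

**Corollary 1.** *For a strongly connected graph, every real $\omega\ne0$ and all $i,q$,*

$$\big|[(\mathbf j\omega I_n+L)^{-1}]_{iq}\big|\le\frac{2}{|\omega|}\,\frac{\psi_q}{\min_k\psi_k}.$$

*Proof.* By conjugation we may assume $\omega>0$. The inverse exists by Gershgorin's theorem. Let $v$ be its $q$th column, and take $\tau_r=0$ and $\mathcal D=\{q\}$. Then (5) holds for $i\ne q$, so $|v_i|$ is largest at $i=q$. It also holds at $q$ with $\zeta=1/(\omega v_q)$. Since $\Omega$ contains the disc of radius $1/2$ about $0$, we get $|v_q|\le2N/\omega$. ∎

For balanced graphs the bound is $2/|\omega|$ for every $n$. This holds although $-L$ may have an eigenvalue within $O(|\omega|/n)$ of $\mathbf j\omega$, as it does for a directed cycle.

## IV. A lower bound for the admissible pinning delay

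We can now prove the stability criterion.

**Proposition 3.** *Assume (H) and let $N$ be given by (2). System (1) is stable if*

$$c\,\tau_p\,N<\max\Big\{\frac\pi2,\ \gamma^*\Big(1-\frac{60}{N}\Big)\Big\}.\tag{14}$$

*Proof.* Suppose it is not stable. Take $\tau$, $\omega$ and the critical value $\zeta=-ce^{-\mathbf j\omega\tau}/\omega$ from Lemma 1. With $\theta=\omega\tau$, $\gamma=c\tau N$ and $R=\gamma/\theta$,

$$X+\mathbf jY:=N\zeta=-Re^{-\mathbf j\theta}.$$

By Lemma 2, $X\ge0$, and hence $\theta\ge\pi/2$. Therefore $X\le\gamma\mu$. Also $X=R\sin(\theta-\pi/2)\le\gamma-\pi R/2$, that is,

$$R+2X/\pi\le2\gamma/\pi.$$

If $\gamma<\pi/2$, these inequalities and $\pi\mu/2<0.53$ place $N\zeta$ in $\Omega$, contrary to Proposition 2.

Otherwise (14) forces $N>60$ and $\gamma<\gamma^*(1-60/N)$. Then $X<\pi(1-60/N)$ and $|Y|\le R<6$. It follows that $\eta<1$, that $(1-\eta)^2\ge1-12/N$, and that $\kappa\le\pi/(N-6)$. Since $m\le N$,

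$$\frac{2\rho^2}{1+\rho}\ge\rho^2\ge1-3m\kappa^2\ge1-\frac{37}{N}.$$

Lemma 2(ii) now gives $X\ge\pi(1-49/N)$, a contradiction. ∎

**Remark 1.** The estimate in [7, Prop. 2] rests on the inequality

$$c^2+\omega^2+2c(L_{qq}\cos\omega\tau_p-\omega\sin\omega\tau_p)>0$$

for all real $\omega$ and all $q\in\mathcal D$. Taking $\omega=\pi/\tau_p$ shows that it requires $\tau_p<\pi/\sqrt{2cL_{qq}-c^2}$ when $2L_{qq}>c$.

For the sector approach, let $\Psi=\operatorname{diag}\{\psi_i\}$. The main inequality of [9] implies $|\operatorname{Im}v^*\Psi Lv|\le\cot(\pi/n)\operatorname{Re}v^*\Psi Lv$. Applied to (5) with $\tau_r=0$, it gives $1-\eta\le\xi\cot(\pi/n)$, and hence stability for $c\tau_p<\frac\pi2\sin(\pi/n)$.

For one controller in a balanced network with $\tau_r=0$, (14) replaces both bounds by $c\tau_p<\pi/2$. It does not dominate them in all cases: the first is independent of $\tau_r$, and neither involves $m$ or $\psi$.

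## V. Large pinning strengths and long cycles

We give two obstructions to improving (14). The first is the converse of [7, Prop. 7], and uses the same scaling.

**Proposition 4.** *Fix a network, transmission delays and a pinned set satisfying (H), and let $\gamma>\pi/2$. Then (1) with $\tau_p=\gamma/c$ is unstable for all sufficiently large $c$.*

*Proof.* As $c\to\infty$, $c^{-n}\chi(c\lambda)$ converges to $\lambda^{n-m}(\lambda+e^{-\gamma\lambda})^m$, locally uniformly in $\operatorname{Re}\lambda>0$. For $\gamma>\pi/2$ the limit has a zero in this half-plane [4]. The claim follows from Hurwitz's theorem. ∎

The second obstruction shows that the number of controllers, the imbalance of $\psi$ and the transmission delay must all enter as they do in (2). Consider the directed cycle on $n>m$ nodes in which every link has delay $\tau_r$. Give the unpinned nodes in-degree $l>0$ and the pinned nodes in-degree $l/Q$, where $Q\ge1$. By (3), $\psi_i$ is proportional to $1/L_{ii}$. Hence, for every $n$,

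$$N=m\,Q\,(1+l\tau_r).$$

**Proposition 5.** *Fix $m$, $Q$, $l$ and $\tau_r$. For all large $n$ there are $c$ and $\tau_p$ for which this cycle is not stable, and they can be chosen so that $c\tau_pN\to\gamma^*$ as $n\to\infty$.*

*Proof.* On the cycle, (5) has a nonzero solution exactly when

$$\prod_i\big[1+h_i(\mathbf j-d_i\zeta)\big]=e^{-\mathbf jn\omega\tau_r}.$$

Put $\epsilon=1/n$, $\omega=l\epsilon y$, $c=x\omega$ and $\tau_p=\theta_*/\omega$, with unknowns $x,y>0$. Then $\chi(\mathbf j\omega)=0$ provided that $G=2\pi\mathbf j$, where, with principal logarithms,

$$G=(\epsilon^{-1}-m)\log(1+\mathbf j\epsilon y)+m\log\big[1+Q\epsilon y(\mathbf j+xe^{-\mathbf j\theta_*})\big]+\mathbf jl\tau_ry.$$

The functions $\operatorname{Im}G$ and $\epsilon^{-1}\operatorname{Re}G$ extend analytically to $\epsilon=0$. There the two real equations read

$$(1+l\tau_r)\,y=2\pi,\qquad\frac{y^2}{2}+mQ\,xy\cos\theta_*=0.$$

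They have the solution $y=2\pi/(1+l\tau_r)$, $x=\pi/(N|\cos\theta_*|)$, at which the Jacobian is triangular and nonsingular. By the implicit function theorem, there are nearby solutions for all small $\epsilon$. For these, $c\tau_pN=x\theta_*N\to\pi/\mu$. ∎

For real $N\ge1$, let $\Gamma(N)$ be the largest number such that $c\tau_pN<\Gamma(N)$ implies stability for every system of index $N$ satisfying (H). The cycles above realize every such $N$, so Propositions 3–5 give the following.

**Corollary 2.** *For all $N\ge1$,*

$$\max\Big\{\frac\pi2,\ \gamma^*\Big(1-\frac{60}N\Big)\Big\}\le\Gamma(N)\le\min\Big\{\frac{\pi N}{2},\ \gamma^*\Big\}.$$

*In particular, $\Gamma(1)=\pi/2$, $\lim_{N\to\infty}\Gamma(N)=\gamma^*$, and the right side of (14) is always within a factor $6$ of $\Gamma(N)$.*

## VI. Choosing a single pinned node

We return to the selection problem. Let $\Delta=\max_kL_{kk}$.

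**Proposition 6.** *Assume (H) with $\mathcal D=\{q\}$, where $\psi_q=\min_k\psi_k$. Then, for every $c>0$, system (1) is stable if*

$$c\tau_p<\frac{\pi}{2(1+\tau_r\Delta)}.\tag{15}$$

*For $\tau_r=0$, no strongly connected network and no pinned node admits a bound larger than $\pi/2$ that holds for all $c$. For any $\tau_r$ and $\Delta$, no rule for choosing the node admits a bound larger than $\gamma^*/(1+\tau_r\Delta)$ that holds for all $c$ and all networks with these parameters.*

*Proof.* For this node $N\le1+\tau_r\Delta$, so (15) follows from Proposition 3. The second claim follows from Proposition 4. The third follows from Proposition 5 with $m=Q=1$ and $l=\Delta$, since all nodes of that cycle are equivalent. ∎

In a balanced network every node qualifies. In general the choice matters, and it cannot be made from the in-degrees.

**Proposition 7.** *Let $\tau_r=0$. For all large $n$ there is a strongly connected network on $n$ nodes, with all in-degrees equal to $1$, having the following properties. Pinning node $3$ alone gives a stable system whenever $c\tau_p<\pi/2$. Pinning node $1$ alone gives a system that is not stable for some $c$ and $\tau_p$ with $c\tau_p=(4\pi^2+o(1))/\sqrt n$.*

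*Proof.* For $0<p\le1/2$, let the nonzero weights be

$$A_{12}=1-p,\quad A_{13}=p,\quad A_{21}=A_{n1}=1,\quad A_{i,i+1}=1\ \ (3\le i<n).$$

Then $\psi$ is proportional to $(1,1-p,p,\dots,p)$, so Proposition 6 applies to node $3$.

Now pin node $1$, and put $M=n-2$ and $z=1/(1+\mathbf j\omega)$. Eliminating the other nodes from (5) shows that $\chi(\mathbf j\omega)=0$ if

$$\Phi:=\mathbf j\omega+(1-p)(1-z)+p(1-z^M)=-ce^{-\mathbf j\omega\tau_p}.$$

Take $\omega=\tan\phi$ with $\phi=2\pi(1-M^{-1/2})/M$. Then

$$1-z=\sin^2\phi+\mathbf j\sin\phi\cos\phi,\qquad z^M=(\cos\phi)^M\,e^{2\pi\mathbf j/\sqrt M}.$$

As $M\to\infty$, we have $\operatorname{Re}(1-z^M)\sim4\pi^2/M$ and $\operatorname{Im}(1-z^M)\sim-2\pi/\sqrt M$. The equation $\operatorname{Im}\Phi=0$ is linear in $p$, and its solution satisfies $p\sim2/\sqrt M$. For this $p$, the number $\Phi$ is real and $\Phi\sim8\pi^2M^{-3/2}$. Choosing $c=\Phi$ and $\tau_p=\pi/\omega\sim M/2$ completes the proof. ∎

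**Remark 2.** It is stated in [7, Remark 2] that, for a real Laplacian spectrum, the admissible delay computed there is the same for every pinned node. This does not hold in general. For $n=2$ with node $1$ pinned,

$$\chi(\lambda)=\lambda(\lambda+L_{11}+L_{22})+c(\lambda+L_{22})e^{-\lambda\tau_p}.$$

As $c\to0$, the first imaginary zero occurs at $c\tau_p\to\frac\pi2(1+L_{11}/L_{22})$. This value changes when the nodes are exchanged, unless $L_{11}=L_{22}$.

**Remark 3.** For small $c$, the convergence rate is proportional to $c\psi_q$ to first order [7, Prop. 6]. The node selected in Proposition 6 therefore obtains its delay guarantee at the price of the slowest convergence under weak pinning.

In summary, a strongly connected network without transmission delays can always be stabilized by one controller throughout the delay range of an isolated agent. With transmission delays or several controllers, the index $N$ determines the worst-case admissible delay within a factor $6$, exactly for $N=1$, and asymptotically for large $N$. The value of $\Gamma(N)$ for $1<N<\infty$ remains open.
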